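# Rigidity of an Implicit Extragradient Step on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The corrector of a subgradient extragradient algorithm of Bao, Ma, Ge and He is the implicit equation $\exp_u^{-1}\omega=P_{u,y}a$, where $P$ denotes parallel transport. We ask which Hadamard manifolds make this equation well posed for all data. A solution always exists, and on symmetric spaces it is unique and explicit. Conversely, uniqueness forces constant curvature on surfaces, and it does so in every dimension if the curvature tends to $-1$ at an integrable rate. We also prove, with no lower curvature bound, that Newton's method with the transported vector frozen is a local contraction at all solutions exactly on symmetric spaces. On any other Hadamard manifold, no fixed damping makes it Fejér monotone near all solutions. An example shows that the corrector can be multivalued when the step size times the Lipschitz constant is arbitrarily small. Whether uniqueness alone implies symmetry in dimension at least three is left open.

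**Mathematics Subject Classification:** 49J40, 53C24, 53C35, 65K15

**Keywords:** extragradient method, parallel transport, Hadamard manifold, symmetric space, rigidity, demicontractive mapping

## 1 Introduction

Let $M$ be a Hadamard manifold of finite dimension $n\ge2$, and let $P_{x,y}:T_yM\to T_xM$ be parallel transport along the geodesic from $y$ to $x$. Variational inequalities on $M$ go back to Németh [2]. In 2012, Tang and Huang [3] adapted Korpelevich's method to pseudomonotone vector fields in constant curvature. Further extragradient algorithms were given by Chen et al. [4] in 2021 and by Khammahawong et al. [5] in 2022.

In 2024, Bao et al. [1] treated two pseudomonotone variational inequalities together with the fixed point problem of a demicontractive mapping. From a point $\omega$ and a step size $\tau$, Steps 2 and 4 of their Algorithm 1 define $y$ and $u$ by

$$
\begin{aligned}
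\langle \tau P_{y,\omega}A(\omega)-\exp_y^{-1}\omega,\ \exp_y^{-1}x\rangle&\ge0\quad\forall x\in M,\\
\langle \tau P_{u,y}A(y)-\exp_u^{-1}\omega,\ \exp_u^{-1}x\rangle&\ge0\quad\forall x\in T.
\end{aligned}\tag{1.1}
$$

Here $T$ is the half-space at $y$ with normal vector $\exp_y^{-1}\omega-\tau P_{y,\omega}A(\omega)$. The first line says that this vector vanishes. Hence $y=\exp_\omega(-\tau A(\omega))$ and $T=M$. With $a=\tau A(y)$, the second line becomes

$$
\exp_u^{-1}\omega=P_{u,y}a. \tag{1.2}
$$

In Euclidean space this is $u=\omega-a$. On a manifold, the unknown also enters the transport. Remark 3.1 of [1] regards the step as well defined because $T$ is convex. This leads to the following question.

*On which Hadamard manifolds does (1.2) determine $u$, and on which can $u$ be computed by treating the transported vector as a constant?*

Equation (1.2) has relatives in geometry. The product $u\cdot\exp_ya=\exp_u(P_{u,y}a)$ is the local loop studied by Kikkawa [6] in 1964, so (1.2) asks for global right division. Division is classical on symmetric spaces with unique midpoints; see Kinyon [7]. Our formula for that case is a rearrangement of the pole ladder, whose exactness on symmetric spaces is explained by Pennec [8], and we do not claim it as new. Gauss maps defined by transport to a base point were used by Longa and Ripoll [9]. In optimization, Hu et al. [10] avoid the implicit equation by transporting to $\omega$, and they control the resulting holonomy by curvature bounds. We have not found the converse problem in the literature.

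Say that $M$ has *property* (U) if (1.2) has exactly one solution for all $\omega,y\in M$ and $a\in T_yM$. Our contributions are as follows.

1. On a surface, (U) is equivalent to constant curvature (Theorem 3.3).
2. In every dimension, if the curvature tends to $-1$ at an integrable rate, then (U) holds only for hyperbolic space (Theorem 3.4). The proof rests on a maximum principle.
3. If $M$ has an open set of negative curvature, arbitrarily $C^2$-small changes of the metric in that set make (U) fail (Theorem 3.5).
4. The symmetric spaces, of every rank, are exactly the Hadamard manifolds on which the frozen Newton mapping is a local contraction at all solutions. They are also exactly those on which it is demicontractive to first order with a single constant (Theorem 3.7).

Section 2 collects the geometric tools, and Section 3 proves these statements. Section 4 transfers them to the algorithm of [1]. Section 5 contains two examples, and Section 6 states what remains open.

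## 2 Preliminaries

We write $K$ for sectional curvature and $R$ for the curvature tensor, with $K=\langle R(z,v)v,z\rangle$ for orthonormal $v,z$. For a unit vector $v\in T_uM$, put $\gamma_v(t)=\exp_u(tv)$. Operators along a geodesic are written in a parallel frame. Standard comparison facts can be found in [11].

**Definition 2.1** [1] A vector field $A$ is *pseudomonotone* if $\langle A(x),\exp_x^{-1}y\rangle\ge0$ implies $\langle A(y),\exp_y^{-1}x\rangle\le0$. It is *$L$-Lipschitz* if $\|P_{x,y}A(y)-A(x)\|\le Ld(x,y)$. A mapping $U$ with a fixed point is *$\lambda$-demicontractive*, $\lambda\in[0,1)$, if
$$d^2(Ux,p)\le d^2(x,p)+\lambda d^2(x,Ux)$$
for all $x$ and all fixed points $p$.

The gradient of a smooth convex function, multiplied by a positive function, is pseudomonotone. A smooth field with $\|\nabla A\|\le L$ is $L$-Lipschitz.

**Definition 2.2** $M$ is *symmetric* if each mapping $s_m(x)=\exp_m(-\exp_m^{-1}x)$ is an isometry.

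**Lemma 2.3** [12] *On a symmetric Hadamard manifold, $\nabla R=0$, the curvature operator on bivectors is negative semidefinite, and the differential of $s_m$ at $y$ is $-P_{s_m(y),y}$.*

For a unit vector $v\in T_uM$, let $N_t(v)$ be the Hessian at $u$ of the distance to $\omega=\gamma_v(t)$. Then $N_t(v)v=0$, and $N_t(v)\ge 1/t$ on $v^\perp$. The Hessian of $\frac12d^2(\cdot,\omega)$ at $u$ is
$$H_\omega(u)=v\otimes v+tN_t(v)\ge I.$$

**Lemma 2.4** [11, 13] *As $t\to\infty$, $N_t(v)$ decreases to a positive semidefinite operator $N(v)$. Along a unit speed geodesic $\gamma$, both $N_{t-s}(\gamma'(s))$ and $N(\gamma'(s))$ solve, in the variable $s$, the Riccati equation*
$$N'=N^2+R(\cdot,\gamma')\gamma'.$$

The next lemma is a standard use of this equation, in the spirit of [14].

**Lemma 2.5** *If $N(v)=N(-v)$ for all unit vectors $v$, then $M$ is symmetric.*

**Proof** Apply Lemma 2.4 to $\gamma$ and to its reverse. This gives $N'=-N'$, so $N$ and $R(\cdot,\gamma')\gamma'=-N^2$ are parallel along $\gamma$. Jacobi fields vanishing at $m$ are therefore odd in a parallel frame. Thus $ds_m$ preserves norms. ∎

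**Lemma 2.6** *For $u,y\in M$ and $w\in T_uM$, there is a skew operator $\Gamma_y(w)$ on $T_uM$, linear in $w$, such that $\nabla_w(P_{\cdot,y}a)=\Gamma_y(w)P_{u,y}a$ for all $a\in T_yM$. It has the following properties.*

1. *Let $c:[0,1]\to M$ be the geodesic from $y$ to $u$, and let $J$ be the Jacobi field with $J(0)=0$ and $J(1)=w$. Then $\Gamma_y(w)=\int_0^1R(c',J)\,ds$. In particular, $\|\Gamma_y(w)\|\le\frac12\Lambda\, d(u,y)\|w\|$ if $\Lambda$ bounds the norm of $R$ along $c$.*
2. *If $y=\gamma_v(\rho)$, then $\Gamma_y(v)=0$ and $\|\Gamma_y(\cdot)v+N_\rho(v)\|\le 2/\rho$.*

**Proof** Let $c(s,\theta)$ be a variation through geodesics from $y$, and let $V$ be the transport of $a$ along them. Then $\nabla_s\nabla_\theta V=R(c_s,c_\theta)V$. Integration gives the formula in 1, and the bound follows from $\|J(s)\|\le s\|w\|$.

For 2, the formula gives $\Gamma_y(v)=0$. Differentiating $\exp_x^{-1}y=-P_{x,y}\exp_y^{-1}x$ at $x=u$ gives
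$$-H_y(u)w=\rho\,\Gamma_y(w)v-P_{u,y}\,d(\exp_y^{-1})_uw .$$
The estimate follows because $\exp_y^{-1}$ is nonexpansive. ∎

## 3 Main results

We call $(\omega,y,a)$ the *data* of (1.2). Its solutions are the preimages of $a$ under
$$\Phi:M\to T_yM,\qquad \Phi(u)=P_{y,u}\exp_u^{-1}\omega .$$
Any three points $u,\omega,y$ occur as a solution and its data, by taking $a=\Phi(u)$. At such a solution, put
$$H=H_\omega(u),\qquad Qw=\Gamma_y(w)\exp_u^{-1}\omega .$$
The covariant derivative at $u$ of the field $P_{x,y}a-\exp_x^{-1}\omega=P_{x,y}(a-\Phi(x))$ is
$$H+Q=-P_{u,y}\,d\Phi_u .\tag{3.1}$$
If $\omega=\gamma_v(t)$, then $Q$ takes values in $v^\perp$, so
$$\det(H+Q)=t^{\,n-1}\det\big(N_t(v)+\Gamma_y(\cdot)v\big)\big|_{v^\perp}.\tag{3.2}$$

**Lemma 3.1** *Equation (1.2) always has a solution. Moreover:*

1. *If $\det(H+Q)<0$ at a solution, then there is a second solution.*
2. *The solution is unique if $\Lambda\|a\|(\|a\|+d(\omega,y))<2$, where $\Lambda$ bounds the norm of $R$ on the ball about $\omega$ of radius $\max\{\|a\|,d(\omega,y)\}$.*

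**Proof** Since $\|\Phi(u)\|=d(u,\omega)$, the mapping $\Phi$ is proper and $\Phi^{-1}(0)=\{\omega\}$. By (3.1), we may choose orientations so that its Jacobian has the sign of $\det(H+Q)$. At $u=\omega$ we have $H+Q=I$, so $\Phi$ has degree one. This proves existence and 1.

Under the hypothesis of 2, Lemma 2.6 gives $\|H^{-1}Q\|<1$ at every solution. All solutions then have positive Jacobian, so there is exactly one. ∎

On symmetric spaces, the following construction solves the equation.

---

**Algorithm M:** The midpoint construction

**Step 1.** Compute the midpoint $m$ of $\exp_y(-a)$ and $\omega$.

**Step 2.** Return $u=s_m(y)$.

---

**Theorem 3.2** *Let $M$ be symmetric, with $K\ge-b^2$. Then $M$ has property (U), Algorithm M returns the solution, and*
$$\|H^{-1}Q\|\le\tanh(b\|a\|)\tanh\big(\tfrac12 b\,d(u,y)\big)<1.\tag{3.3}$$

**Proof** Let $m$ be the midpoint of $y$ and an arbitrary point $u$. By Lemma 2.3, $\exp_u(P_{u,y}a)=s_m(\exp_y(-a))$. So $u$ solves (1.2) exactly when $m$ is the midpoint of $\exp_y(-a)$ and $\omega$.

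For $X\in T_uM$, put $L_X=(-R(\cdot,X)X)^{1/2}$, so that $\|L_X\|\le b\|X\|$. Take $X=\exp_u^{-1}\omega$ and $Y=-\exp_u^{-1}y$. Since $R$ is parallel, solving the Jacobi equation gives
$$H=L_X\coth L_X,\qquad \Gamma_y(w)=R(Y,\tilde w),\qquad \tilde w=L_Y^{-1}\tanh(L_Y/2)\,w,$$
where the functions are extended continuously at $0$. The Cauchy–Schwarz inequality for the semidefinite curvature operator gives
$$|\langle Qw,H^{-1}z\rangle|\le\|L_Y\tilde w\|\,\|L_XH^{-1}z\|=\|\tanh(L_Y/2)w\|\,\|\tanh(L_X)z\|.$$
This is (3.3). ∎

We turn to the converse.

**Theorem 3.3** *A Hadamard surface has property (U) if and only if its curvature is constant.*

**Proof** Sufficiency follows from Theorem 3.2. Assume (U). Let $(v,z)$ and $(v',z')$ be positively oriented orthonormal bases of $T_uM$, and put $h(v)=\langle N(v)z,z\rangle$. A skew operator on a plane has the same matrix in both bases. For $y=\gamma_{v'}(\rho)$, Lemma 2.6 therefore gives
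$$\langle\Gamma_y(z)v,z\rangle=\langle v,v'\rangle\langle\Gamma_y(z')v',z'\rangle\longrightarrow-\langle v,v'\rangle h(v')\quad(\rho\to\infty).\tag{3.4}$$
By Lemma 3.1, the determinant (3.2) is nonnegative. Letting $\rho,t\to\infty$, we obtain $h(v)\ge\langle v,v'\rangle h(v')$.

Now join $v$ to $-v$ by $j\ge3$ equal rotations. This gives $h(v)\ge\cos^j(\pi/j)\,h(-v)$, and $j\to\infty$ gives $h(v)\ge h(-v)$. Exchanging $v$ and $-v$ yields equality. By Lemma 2.5 the surface is symmetric, so its curvature is constant. ∎

In higher dimensions the sign of one determinant carries less information, and we use the injectivity of $\Phi$ directly.

**Theorem 3.4** *Suppose that $|K+1|\le\psi(d(o,x))$ for all planes at all points $x$, where $o\in M$ and $\psi:[0,\infty)\to[0,\infty)$ is nonincreasing and integrable. Then $M$ has property (U) if and only if $K\equiv-1$.*

The hypothesis covers all compactly supported perturbations of hyperbolic space with $K\le0$, and all Hadamard metrics with $K=-1+O(e^{-d(o,x)})$.

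**Proof** Sufficiency follows from Theorem 3.2. Assume (U). For a unit vector $v$, let $S_v(t)$ be the Jacobi tensor on $v^\perp$ along $\gamma_v$ with $S_v(0)=0$ and $S_v'(0)=I$. Put
$$\kappa(v)=\int_0^\infty\psi(d(o,\gamma_v(t)))\,dt .$$
If the ray $\gamma_v$ has distance $\delta$ from $o$, attained at $t_0$, then $d(o,\gamma_v(t))\ge\max\{\delta,|t-t_0|\}$. Hence $\kappa$ is bounded, and $\kappa(v)\to0$ as $\delta\to\infty$. The argument has four claims.

***Claim 1.*** *There is a constant $C$ such that $C^{-1}e^t\|w\|\le\|S_v(t)w\|\le Ce^t\|w\|$ for all $v$, $w\perp v$ and $t\ge1$. Moreover, $2e^{-t}S_v(t)$ converges, locally uniformly in $v$, to an invertible operator $Z_v$ with $\|Z_v^{-1}-I\|\le C\kappa(v)$.*

Write $S_v''=(I+\mathcal E)S_v$, where $\|\mathcal E(t)\|\le\psi_t:=\psi(d(o,\gamma_v(t)))$. Then $Z(t)=2e^{-t}S_v(t)$ satisfies
$$Z(t)=(1-e^{-2t})I+\tfrac12\int_0^t(1-e^{-2(t-s)})\,\mathcal E(s)Z(s)\,ds .$$
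Gronwall's inequality bounds $Z(t)$ uniformly. The integral equation then gives the locally uniform convergence and $\|Z_v-I\|\le C\kappa(v)$.

For the lower bound, $f=\|S_vw\|$ satisfies $f'\ge0$ and $f''\ge(1-\psi_t)f$. Thus $(f+f')'\ge(1-\psi_t)(f+f')$, and two integrations give $f(t)\ge e^{-\kappa(v)}\sinh t\,\|w\|$. This also bounds $Z_v^{-1}$, and Claim 1 follows.

We extend $Z_v$ by $Z_vv=v$. It depends continuously on $v$. Let $\nu_u(x)$ be the unit vector at $u$ pointing to $x$. At $x=\gamma_v(r)$, where $v\in T_uM$, we have
$$d\nu_u(\xi)=S_v(r)^{-1}(P_{u,x}\xi)^\perp,\qquad \|d\nu_u\|\le Ce^{-r}\quad(r\ge1).\tag{3.5}$$

Fix a unit speed geodesic $\gamma$, parallel unit normal fields $\eta,\zeta$ along it, and $\ell>1$. Put $u_0=\gamma(0)$, and let $\mathbb B$ be the closed ball of radius $\ell$ about $u_0$. For large $\sigma$, set
$$y=\gamma(3\sigma),\qquad\varepsilon=e^{-\sigma/2},\qquad c(s)=\exp_{\gamma(\sigma)}(s\eta),\qquad\omega=c(\varepsilon).$$
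All error terms below refer to $\sigma\to\infty$ and are uniform for $u\in\mathbb B$.

***Claim 2.*** *For $u\in\mathbb B$,*
$$\frac{\langle\Phi(u),\zeta\rangle}{d(u,\omega)}=2\varepsilon e^{-d(u,\omega)}\Big(\big\langle Z_{\nu_u(y)}^{-1}P_{u,y}\eta,\ P_{u,y}\zeta\big\rangle+o(1)\Big).\tag{3.6}$$

By (3.5), $\nu_y(u)=-\gamma'(3\sigma)+O(e^{-3\sigma})$. So $P_{u,y}\eta$ and $P_{u,y}\zeta$ are orthogonal to $\nu_u(y)$ up to $O(e^{-3\sigma})$.

Let $x_u$ be the point of $[u,y]$ at distance $2\sigma$ from $y$. Claim 1 gives $d(x_u,\gamma(\sigma))=O(e^{-\sigma})$. Since $\nu_u(x_u)=\nu_u(y)$, it follows that
$$\nu_u(\gamma(\sigma))=\nu_u(y)+O(e^{-2\sigma}),\qquad d(u,y)=d(u,\omega)+2\sigma+o(1).\tag{3.7}$$

For $0\le s\le\varepsilon$, consider the triangles $(u,\gamma(\sigma),c(s))$, $(u,\gamma(\sigma),x_u)$ and $(y,\gamma(\sigma),x_u)$. Each has one side of length $O(\varepsilon)$ and diameter $O(\sigma)$. The curvature is bounded, so integrating Lemma 2.6(1) along the short side shows that each has holonomy $I+O(\varepsilon\sigma)$. Therefore
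$$P_{u,c(s)}c'(s)=P_{u,y}\eta+o(1).$$
Also $\nu_u(c(s))=\nu_u(y)+o(1)$ and $d(u,c(s))=d(u,\omega)+o(1)$. Integrating (3.5) along $c$ and using Claim 1, we get
$$\nu_u(\omega)-\nu_u(\gamma(\sigma))=2\varepsilon e^{-d(u,\omega)}\big(Z_{\nu_u(y)}^{-1}P_{u,y}\eta+o(1)\big).$$
The factor $\varepsilon e^{-d(u,\omega)}$ has order $e^{-3\sigma/2}$, so it absorbs the errors $O(e^{-2\sigma})$ and $O(e^{-3\sigma})$. Taking the inner product with $P_{u,y}\zeta$ proves (3.6).

***Claim 3.*** *$Z_v=I$ for every unit vector $v$.*

Put $r_0=d(u_0,\omega)$. Let $u_*$ maximize $\langle\Phi(u),\zeta\rangle$ over the compact set $\{u\in\mathbb B:d(u,\omega)=r_0\}$.

By (U) and invariance of domain, $\Phi$ is an open mapping. Suppose $u_*$ were interior to $\mathbb B$. Then $\Phi(u_*)$ would be a local maximizer of $\langle\cdot,\zeta\rangle$ on the sphere of radius $r_0$ in $T_yM$. This forces $\Phi(u_*)=r_0\zeta$, which contradicts (3.6) for large $\sigma$. Hence $d(u_*,u_0)=\ell$.

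Comparing (3.6) at $u_0$ and at $u_*$, and using Claim 1, gives
$$\langle Z_{\gamma'(0)}^{-1}\eta,\zeta\rangle\le\langle\eta,\zeta\rangle+C\kappa(\nu_{u_*}(y))+o(1).\tag{3.8}$$

By (3.7), $|d(u_*,y)-d(u_0,y)|\le1$ for large $\sigma$. Let $x$ be the point at distance $t$ from $u_*$ on the ray through $y$. If $t\le d(u_*,y)$, the triangle inequality gives $d(u_0,x)\ge\max\{\ell-t,\,t-1\}$. Otherwise it gives $d(u_0,x)\ge3\sigma-1-\ell$. So for large $\sigma$ the ray stays at distance at least $(\ell-1)/2$ from $u_0$.

Let $\sigma\to\infty$ and then $\ell\to\infty$ in (3.8). We obtain $\langle Z_{\gamma'(0)}^{-1}\eta,\zeta\rangle\le\langle\eta,\zeta\rangle$. Replacing $\zeta$ by $-\zeta$ gives equality. Since $\gamma,\eta,\zeta$ were arbitrary, Claim 3 follows.

***Claim 4.*** *$K\equiv-1$.*

Along $\gamma$, let $S(t,s)$ be the Jacobi tensor in $t$ with $S(s,s)=0$ and $\partial_tS(s,s)=I$. Constancy of the Wronskian gives $S(t,s)^*=-S(s,t)$. Thus $s\mapsto2e^{-t}S(t,s)^*$ solves the Jacobi equation. By Claims 1 and 3, it converges locally uniformly to $e^{-s}I$ as $t\to\infty$. The limit is again a solution, so $R(\cdot,\gamma')\gamma'=-I$ on $\gamma'^\perp$. ∎

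With no condition at infinity, failure of (U) can still be produced by small local changes.

**Theorem 3.5** *Suppose that all sectional curvatures are negative on a nonempty open set $O\subset M$. Then there are Hadamard metrics without property (U) that are arbitrarily $C^2$-close to the given metric $g$ and equal to it outside a compact subset of $O$.*

**Proof** Fix $u\in O$ and a unit vector $v$ at $u$, and take Fermi coordinates $(s,x)$ along $\gamma_v$. Let $E=\operatorname{diag}(-1,1,\dots,1)$ on $v^\perp$. Choose a small $s_0$, a smooth function $\theta\ge0$ with integral one and compact support in $(0,s_0)$, and a cutoff $\chi$ equal to one near $0$. Consider
$$\tilde g=g+\delta\,\theta(s)\chi(x/\varepsilon)\langle Ex,x\rangle\,ds^2 .$$
For fixed $\theta$, the added term is $O(\delta)$ in $C^2$, uniformly for small $\varepsilon$. So $\tilde g$ is a Hadamard metric when $\delta$ is small. The curve $\gamma_v$ remains a geodesic with the same parallel frames, and its Jacobi operator changes by $-\delta\theta E$.

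For $t\ge2$, let $N(s)$ and $\tilde N(s)$ be the Hessians at $\gamma_v(s)$ of the two distances to $\gamma_v(t)$. They agree at $s_0$. They are positive semidefinite, so the Riccati equation bounds them on $[0,s_0]$, uniformly in $t$ and in small $s_0,\delta$. Their difference $\Xi=\tilde N-N$ satisfies
$$\Xi'=\tilde N\Xi+\Xi N-\delta\theta E,\qquad\Xi(s_0)=0 .$$
Hence $\Xi(0)=\delta(E+O(s_0))$. Fix $s_0$ so that the error is at most $\delta/4$, and then fix $\delta$ as small as desired.

By Lemma 2.6(2) and continuity, we can choose large $t,\rho$ and a point $y$ near $\gamma_v(\rho)$, but not on $\gamma_v(\mathbb R)$, such that
$$\|N_t(v)+\Gamma_y(\cdot)v\|\le\delta/4 .$$
Finally choose $\varepsilon$ so small that the perturbation misses $[u,y]$. Then $\Gamma_y$ is unchanged at $u$. For $\tilde g$, the operator in (3.2) lies within $\delta/2$ of $\delta E$, so its determinant is negative. Lemma 3.1 gives two solutions. ∎

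We now consider how to compute a solution. The derivative of the transport involves curvature integrals, so it is natural to omit it from Newton's method.

---

**Algorithm N:** Newton's method with frozen transport

**Initialization:** Choose $u_0\in M$ and a damping factor $\beta\in(0,1]$.

**Step 1.** Compute $\xi_k=H_\omega(u_k)^{-1}\big(\exp_{u_k}^{-1}\omega-P_{u_k,y}a\big)$.

**Step 2.** Put $u_{k+1}=\exp_{u_k}(\beta\xi_k)$, increase $k$, and return to Step 1.

---

**Remark 3.6** Let $W$ be the mapping $u_k\mapsto u_{k+1}$ for $\beta=1$. Its fixed points are the solutions of (1.2), and in Euclidean space it reaches the solution in one step. Algorithm N is the Mann iteration of $W$. By (3.1), the differential of $W$ at a solution is
$$D=-H^{-1}Q .$$
The demicontractive inequality of Definition 2.1, taken to first order at a solution, reads
$$\|Dw\|^2\le\|w\|^2+\lambda\|w-Dw\|^2\qquad\forall w.\tag{3.9}$$
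Expanding squares shows that (3.9) is equivalent to $\|\lambda I+(1-\lambda)D\|\le1$. This operator is the differential of the damped step with $\beta=1-\lambda$.

**Theorem 3.7** *For a Hadamard manifold $M$, the following are equivalent. Conditions (b)–(d) are required at every solution, for all data.*

(a) *$M$ is symmetric.*

(b) *$\|D\|<1$.*

(c) *The spectral radius of $D$ is at most one.*

(d) *Inequality (3.9) holds with one constant $\lambda\in[0,1)$, independent of the data and the solution.*

Thus on a symmetric space Algorithm N converges locally at a linear rate. On any other Hadamard manifold, the undamped method has a linearly unstable solution. Moreover, for each $\beta$, some solution has arbitrarily close points that one step moves farther away from it.

**Proof** Theorem 3.2 gives (a)⇒(b), and (b) implies (c) and (d).

Assume (c). Take $\omega=\gamma_v(t)$ and $y=\gamma_{-v}(\rho)$. By Lemma 2.6(2), $Q\to tN(-v)$ as $\rho\to\infty$. So $N_t(v)^{-1}N(-v)$ has spectral radius at most one on $v^\perp$, which means $N(-v)\le N_t(v)$. Let $t\to\infty$ and exchange $v$ with $-v$. Lemma 2.5 now gives (a).

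Assume (d). Fix $u$, and define a skew bilinear mapping $G_y$ on $T_uM$ by
$$\langle G_y(v,z),w\rangle=-\langle\Gamma_y(w)v,z\rangle .$$
We divide the rest of the proof into three claims. Constants may depend on $u$ and $\lambda$.

***Claim 1.*** *For each unit vector $v'$ there is a skew bilinear mapping $G_{v'}$, bounded independently of $v'$, such that $G_{v'}(v',z)=N(v')z$ and*
$$\|G_{v'}(v,z)\|^2\le\|N(v)z\|^2+\lambda\|G_{v'}(v,z)-N(v)z\|^2\tag{3.10}$$
*for all unit vectors $v$ and all $z$.*

By Remark 3.6, (3.9) also holds for the adjoint $D^*=-Q^*H^{-1}$. Take $\omega=\gamma_v(t)$ and $w=Hz$ with $z\perp v$. Then $w=tN_t(v)z$ and $D^*w=tG_y(v,z)$. Dividing by $t^2$ and letting $t\to\infty$ gives (3.10) with $G_y$ in place of $G_{v'}$. Both sides ignore the component of $z$ along $v$, so this holds for all $z$.

The inequality implies
$$\|G_y(v,z)\|\le\tfrac{1+\lambda}{1-\lambda}\|N(v)z\|.$$
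Since $0\le N(v)\le N_1(v)$, the mappings $G_y$ are uniformly bounded. Let $G_{v'}$ be a subsequential limit along $y=\gamma_{v'}(\rho)$ as $\rho\to\infty$. Lemma 2.6(2) gives $G_{v'}(v',z)=N(v')z$.

***Claim 2.*** *The mapping $v\mapsto N(v)^2$ is Lipschitz on the unit sphere.*

Put $\Delta=N(v')-N(v)$. Let $z$ be a unit eigenvector of $\Delta$ whose eigenvalue $\delta$ satisfies $|\delta|=\|\Delta\|$. Then
$$\langle(N(v')^2-N(v)^2)z,z\rangle=\delta\,\langle(N(v')+N(v))z,z\rangle .$$
The last inner product is at least $|\delta|$, because both operators are positive semidefinite. Hence
$$\|\Delta\|^2\le\|N(v')^2-N(v)^2\|.\tag{3.11}$$

By Claim 1, $G_{v'}(v,z)=N(v')z+O(\|v-v'\|)$ for unit $z$. Insert this into (3.10), and repeat with $v$ and $v'$ exchanged. We obtain
$$\|N(v')^2-N(v)^2\|\le\lambda\|\Delta\|^2+C\|v-v'\| .$$
Since $\lambda<1$, (3.11) proves Claim 2.

***Claim 3.*** *$\|N(v)z\|=\|N(-v)z\|$ for orthonormal $v,z$.*

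Put $v_\theta=\cos\theta\,v+\sin\theta\,z$, $z_\theta=\frac{d}{d\theta}v_\theta$ and $p(\theta)=N(v_\theta)z_\theta$. By skewness, $G_{v'}(v_\theta,z_\theta)$ does not depend on $\theta$. In particular, $G_{v_{\theta'}}(v_\theta,z_\theta)=p(\theta')$. So (3.10) yields
$$\big|\,\|p(\theta')\|^2-\|p(\theta)\|^2\big|\le\lambda\|p(\theta')-p(\theta)\|^2 .\tag{3.12}$$

By Claim 2, $\|p\|^2$ is Lipschitz and $\theta\mapsto N(v_\theta)^2$ is differentiable almost everywhere. Fix a point $\theta$ of differentiability. Put $N=N(v_\theta)$ and $\Delta=N(v_{\theta+h})-N$. Let $e_i$ be an orthonormal eigenbasis of $N$, with eigenvalues $\mu_i\ge0$.

Claim 2 and (3.11) give $N\Delta+\Delta N=O(|h|)$. Hence $\Delta_{ij}=O(|h|)$ unless $\mu_i=\mu_j=0$. If $\mu_i=0$, then
$$\|\Delta e_i\|^2=\langle N(v_{\theta+h})^2e_i,e_i\rangle=o(|h|),$$
because this nonnegative function of $h$ vanishes and is differentiable at $0$.

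Thus $\|\Delta\|^2=o(|h|)$, and so $\|p(\theta+h)-p(\theta)\|^2=o(|h|)$. By (3.12), the Lipschitz function $\|p\|^2$ has derivative zero almost everywhere. It is constant, and comparing $\theta=0$ with $\theta=\pi$ proves Claim 3.

Claim 3 says that $N(v)^2=N(-v)^2$. Positive semidefinite square roots are unique, so $N(v)=N(-v)$. Lemma 2.5 gives (a). ∎

## 4 Application

We show that the assumptions of [1] do not exclude any of the bad data found above.

**Lemma 4.1** *Let $\omega\ne y$ and $a\in T_yM$. There is a smooth Lipschitz pseudomonotone vector field $A$ that has a zero and satisfies $A(\omega)=-\exp_\omega^{-1}y$ and $A(y)=a$.*

**Proof** Put $\phi_0=\frac12d^2(\cdot,\exp_y(-a))$, so that $\operatorname{grad}\phi_0(y)=a$. Let $\ell=d(\omega,y)$. For large $C$, put
$$\xi=-C\exp_\omega^{-1}y-\operatorname{grad}\phi_0(\omega),\qquad q=\exp_\omega(-\ell\,\xi/\|\xi\|).$$
As $C\to\infty$, we have $q\to y$. Fix $C$ with $d(q,y)<\ell/2$.

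Choose a smooth convex function $h$ on $[0,\infty)$ that vanishes on $[0,\ell/2]$ and has $h'(\ell)=\|\xi\|$. Then $\phi=\phi_0+h(d(\cdot,q))$ is smooth and strongly convex, so it has a minimizer. Its gradient is $a$ at $y$ and $-C\exp_\omega^{-1}y$ at $\omega$.

Let $A=\chi\operatorname{grad}\phi$, where $\chi>0$ is smooth, $\chi(y)=1$ and $\chi(\omega)=1/C$. We can make $\nabla A$ bounded by building $\chi$ from a partition of unity with sufficiently small weights outside a compact set. ∎

**Theorem 4.2** *Every step of Algorithm 1 in [1] has a solution. The algorithm is single-valued for all inputs satisfying assumptions (A1)–(A7) of [1] if and only if $M$ has property (U).*

*In particular, on symmetric spaces its Steps 4 and 5 are given by Algorithm M. It fails to be single-valued for some admissible input whenever the curvature is nonconstant and $M$ is a surface or satisfies the hypothesis of Theorem 3.4.*

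**Proof** Steps 4 and 5 are instances of (1.2), and the other steps are explicit. This gives existence, by Lemma 3.1, and the sufficiency of (U).

Suppose that (1.2) has two solutions. Then $\omega\neq y$, since otherwise $\Phi=-\exp_\omega^{-1}$ is injective. Take both vector fields equal to the field of Lemma 4.1, and take the identity as the demicontractive mapping. Start with $x_0=x_1=\omega$ and $\tau_1=1$. The first execution of Step 4 is then the given equation. The remaining statements follow from Theorems 3.2–3.4. ∎

Theorem 4.2 concerns the definition of the iterates. It makes no assertion about their convergence.

## 5 Examples

**Example 5.1** On positive definite matrices with the affine-invariant metric, Algorithm M reads
$$p=y^{1/2}\exp\big(-y^{-1/2}ay^{-1/2}\big)y^{1/2},\qquad m=p^{1/2}\big(p^{-1/2}\omega p^{-1/2}\big)^{1/2}p^{1/2},\qquad u=my^{-1}m .$$
No inner iteration is needed.

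The next example shows that a step size restriction of the Euclidean form $\tau L\le\mu$ cannot replace the curvature in Lemma 3.1(2).

**Example 5.2** *For every $\mu>0$, there are a Hadamard surface, a $\mu$-Lipschitz pseudomonotone field $A$ with a zero, and a point $\omega$ such that (1.1) with $\tau=1$ has at least two solutions $u$.*

*The surface.* On $\mathbb R^2$, with coordinates $(s,r)$, take
$$g_\delta=f(r)^2ds^2+dr^2,\qquad f(r)=1+\delta\sqrt{r^2+\delta^6}.$$
This metric is complete and $K=-f''/f\le0$. Since $|f'|\le\delta$, it converges to the Euclidean metric in $C^1_{\rm loc}$ as $\delta\to0$. The axis $r=0$ is a geodesic along which $K=-b^2$, with $b\to\infty$.

Fix a small $\rho>0$, and put
$$u=(0,0),\qquad y=(\rho,0),\qquad\omega=(1,1),\qquad a=\Phi(u).$$
Write $\omega=\gamma_v(t)$ and $y=\gamma_{v'}(\rho')$, with $v,v'\in T_uM$. As $\delta\to0$, we have $\langle v,v'\rangle\to1/\sqrt2$ and $\rho'\to\rho$.

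The segment $[u,\omega]$ has $dr/dt\ge1/2$ for small $\delta$, so $\int|K|=O(\delta)$ along it. The index inequality then gives $\|N_t(v)\|\le1/t+O(\delta)$. On the other hand, the identity in (3.4) and Lemma 2.6(2) give
$$\langle\Gamma_y(z)v,z\rangle\le\langle v,v'\rangle\big(2/\rho'-b\coth(b\rho')\big)\longrightarrow-\infty .$$
So (3.2) is negative for small $\delta$, and (1.2) has at least two solutions.

*The field.* We need $A(\omega)=-\exp_\omega^{-1}y$ and $A(y)=a$. As $\delta\to0$, these vectors tend to $e=(1-\rho,1)$ and $(1,1)$. Let $q$ be a quadratic function with Euclidean gradient
$$\nabla q(x)=e+\rho S(x-\omega),\qquad S=\begin{pmatrix}1&\rho-1\\ \rho-1&1+(1-\rho)^2\end{pmatrix}>0 .$$
Then $\nabla q(\omega)=e$ and $\nabla q(y)=(1-\rho)(1,1)$.

Choose a smooth function $0\le\chi\le2$, supported in the disc of radius $1/\rho$ about $u$, with
$$\chi(\omega)=1,\qquad\chi(y)=1/(1-\rho),\qquad\|\nabla\chi\|=O(\rho).$$
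The field $\chi\nabla q$ has Euclidean Lipschitz constant $O(\rho)$. Fix $\rho$ so that this constant is below $\mu/4$.

For small $\delta$, a $C^2$-small correction $q_\delta$ of $q$ makes $\chi\operatorname{grad}q_\delta$ take exactly the required values at $\omega$ and $y$ in the metric $g_\delta$. This field is $\mu/2$-Lipschitz. Also, $q_\delta$ is convex for $g_\delta$ on a ball $B(u,\ell+1)$, where $\ell$ is fixed and $\operatorname{supp}\chi\subset B(u,\ell)$.

Cut $q_\delta$ off outside $B(u,\ell+1)$, and add a large multiple of $h(d(u,\cdot))$. Here $h$ is smooth, vanishes on $[0,\ell]$, and has $h',h''>0$ beyond $\ell$. The result is a smooth convex function $\phi$ that has a minimizer and equals $q_\delta$ on $B(u,\ell)$.

Finally put $A=(\chi+\chi_1)\operatorname{grad}\phi$. The smooth function $\chi_1\geq0$ vanishes exactly at $\omega$ and $y$, and is chosen so small that $\|\nabla(\chi_1\operatorname{grad}\phi)\|\le\mu/2$. This field has all the stated properties. ∎

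## 6 Conclusion

The implicit corrector of [1] is always solvable, and it is uniquely solvable for short steps, but uniqueness for all data is a rigid condition. It singles out constant curvature among surfaces and among manifolds whose curvature tends to $-1$ at an integrable rate. Among all Hadamard manifolds, the local contractivity of the frozen Newton mapping singles out the symmetric spaces, and so does its uniform first-order demicontractivity.

We have not proved that property (U) alone forces an arbitrary Hadamard manifold of dimension at least three to be symmetric. We conjecture that it does.
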